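# On the decidability of the KKM conditions in mixed variational relation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorems of Balaj and Luc for mixed variational relation problems rest on one of two hypotheses: that a set-valued map $W$ has the KKM property, or that a second map is $W$-KKM(b). We show that neither can be tested by an algorithm. For maps $W:[0,1]^n\rightrightarrows[0,1]^m$ with closed semialgebraic graph defined over $\mathbb Q$, the KKM property is decidable if and only if $\min\{m,n\}=1$. For $m,n\ge2$ it is undecidable even for polyhedral maps whose values are finite and of bounded size. For closed semialgebraic data, the condition $W$-KKM(b) is decidable when $m=1$ and undecidable when $m,n\ge2$.

*Keywords:* Variational relation; KKM property; Continuous selection; Undecidability

## 1. Introduction

Let $X$ and $Y$ be convex sets in topological vector spaces, and let $W:Y\rightrightarrows X$ and $Q_1,Q_2,U:X\rightrightarrows Y$ be set-valued maps. Balaj and Luc [1] studied mixed problems, in which two variational relations in the sense of Luc [2] must hold simultaneously, by reducing them to the following inclusion problem:

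(VI) Find $\bar x\in X$ such that

(i) $\bar x\in W(Q_1(\bar x))$;

(ii) $Q_2(\bar x)\subseteq U(\bar x)$.

The map $W$ describes the first relation and $U$ the second. One existence theorem [1, Theorem 5] requires $W$ to have the KKM property (see Park [3], Chang and Yen [4]). The other [1, Theorem 6] requires $U^{-1}$ to be $W$-KKM(b), a notion introduced in that paper. Both definitions are recalled in Section 2.

Several sufficient conditions for the KKM property are known (see [3–5] and [1, Proposition 4]), and the need for KKM conditions that can be checked is stressed in [1]. The usual sufficient conditions are far from necessary.

**Example 1.** Let $X=Y=[0,3]$, and let $x\in W(y)$ mean that $(x,y)$ belongs to one of the disjoint sets
$$(\{0\}\times[0,2])\cup([0,2]\times\{2\}),\qquad (\{3\}\times[1,3])\cup([1,3]\times\{1\}).$$
The map $W$ has disconnected values, and no connected part of its graph projects onto $Y$. Suppose that $f:X\to Y$ is continuous and $x\notin W(f(x))$ for all $x$. The first set forces $f>2$ on $[0,2]$, and the second forces $f<1$ on $[1,3]$. So no such $f$ exists, and $W$ has the KKM property by Proposition 2 below.

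It is therefore natural to ask for a checkable condition that is both necessary and sufficient. For closed semialgebraic maps between cubes we determine exactly the dimensions in which one exists. There is such a condition when $X$ or $Y$ is an interval. In all other dimensions there is none, even for polyhedral maps with finite values. Consequently, every effective list of sufficient conditions misses some map of the square that has the KKM property. We also prove that the condition $W$-KKM(b) is undecidable in the plane.

The closest earlier results known to us concern extension problems. The word problem makes contractibility of loops in two-dimensional complexes undecidable, and Gafni and Koutsoupias [6] applied this to a selection problem in distributed computing (see [7] for recent related results). Extension of maps into simply connected spaces is undecidable [8], and so is robust solvability of systems of equations [9]. These arguments need a target with a complicated fundamental group or with higher homotopy. They do not apply to open subsets of the plane, whose components have the homotopy type of graphs.

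We place the group in the motion of two points of the plane instead. The algebraic ingredient is Mihailova's subgroup [10], whose use in orbit problems is known (see [11]). The main step is to force a continuous function to follow both points along one and the same arc.

Section 2 relates the KKM property to (VI) and to a selection problem. Section 3 contains the main theorem. The one-dimensional cases and the resulting classification are given in Section 4, and the condition $W$-KKM(b) is treated in Section 5.

## 2. KKM conditions and variational inclusions

From now on $X\subseteq\mathbb R^m$ and $Y\subseteq\mathbb R^n$, with $m,n\ge1$, are compact full-dimensional boxes with rational vertices. After rescaling they are unit cubes. We write $|\cdot|$ for the maximum norm and $B(c,\rho)$ for its open balls. A map is closed if its graph is closed, and $W^{-1}(x)=\{y:x\in W(y)\}$ is a fiber of $W$.

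**Definition 1** ([1]). Let $\Gamma,W:Y\rightrightarrows X$.

(a) $\Gamma$ is $W$-KKM(a) if $W(\operatorname{co}D)\subseteq\Gamma(D)$ for each finite $D\subseteq Y$.

(b) $\Gamma$ is $W$-KKM(b) if for each finite $D\subseteq Y$ one can choose $x_y\in W(y)$, $y\in D$, so that $\operatorname{co}\{x_y:y\in I\}\subseteq\Gamma(I)$ for all nonempty $I\subseteq D$.

The map $W$ has the *KKM property* if $\{\operatorname{cl}\Gamma(y):y\in Y\}$ has the finite intersection property for every $W$-KKM(a) map $\Gamma$.

We call a triple $(Q_1,Q_2,U)$ *admissible* if

(i) the fixed point set of $W\circ Q_1$ is compact;

(ii) $Q_2$ has nonempty values and open fibers, and $\operatorname{co}Q_2(x)\subseteq Q_1(x)$ for all $x$;

(iii) $U^{-1}$ is $W$-KKM(a) and has closed values.

Since $X$ is compact, [1, Theorem 5] says that (VI) is solvable for every admissible triple when $W$ has the KKM property.

**Definition 2.** An *escape function* for $W$ is a continuous $f:X\to Y$ such that $x\notin W(f(x))$ for all $x\in X$.

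The equivalence of (i) and (ii) below is essentially Park's identification of compact closed KKM maps with better admissible maps [12].

**Proposition 2.** *For a closed map $W:Y\rightrightarrows X$ the following are equivalent:*

(i) *$W$ has no escape function;*

(ii) *$W$ has the KKM property;*

(iii) (VI) *has a solution for every admissible triple.*

**Proof.** Suppose that (ii) fails. Then there are a $W$-KKM(a) map $\Gamma$ and a finite set $D$ such that the open sets $X\setminus\operatorname{cl}\Gamma(y)$, $y\in D$, cover $X$. Take a subordinate partition of unity $(\lambda_y)$ and put $f(x)=\sum_y\lambda_y(x)y$. If $x\in W(f(x))$, then $x\in\Gamma(y)$ for some $y$ with $\lambda_y(x)>0$, which is impossible. Thus (i) implies (ii). That (ii) implies (iii) is the theorem just quoted.

Finally, let $f$ be an escape function. By compactness there is $\varepsilon>0$ such that $B(f(x),\varepsilon)$ misses $W^{-1}(x)$ for all $x$. Set
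$$Q_1(x)=Q_2(x)=Y,\qquad U(x)=Y\setminus B(f(x),\varepsilon).$$
The fixed point set of $W\circ Q_1$ is the compact set $W(Y)$. If $x\notin U^{-1}(y)$ for all $y$ in a finite set $D$, then $\operatorname{co}D\subseteq B(f(x),\varepsilon)$, so $x\notin W(\operatorname{co}D)$. The triple is therefore admissible. Since $f(x)\notin U(x)$ for every $x$, (VI) has no solution. □

A map is *semialgebraic* if its graph is given by a Boolean combination of polynomial inequalities with rational coefficients. It is *polyhedral* if its graph is a finite union of compact convex polytopes with rational vertices. These descriptions are the inputs of our decision problems. We use Tarski's theorem that first-order statements about semialgebraic sets are decidable, and the fact that their connected components can be computed (see [13]).

**Remark 1.** For semialgebraic data, the condition $W$-KKM(a) is decidable in all dimensions, since by Carathéodory's theorem it suffices to consider sets $D$ with at most $n+1$ points.

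For closed semialgebraic $W$, failure of the KKM property can always be confirmed in finite time. Indeed, escape functions form an open set in the uniform topology. If there is one, there is a piecewise affine one with rational data, and such candidates can be enumerated and tested.

## 3. Undecidability of the KKM property

By the Novikov–Boone theorem [14, Chapter 12] there is a finitely presented group
$$H=\langle s_1,\dots,s_r\mid\rho_1,\dots,\rho_t\rangle$$
for which no algorithm decides whether a given word equals $1$. We fix such a presentation. From a word $w$ we shall construct a map that has an escape function exactly when $w=1$ in $H$.

Let $F$ be the free group on $s_1,\dots,s_r$, and put $k=r+t$. Denote by $\mu_1,\dots,\mu_k$ the elements $(s_i,s_i)$ and $(1,\rho_j)$ of $F\times F$, and by $M$ the subgroup they generate. As observed by Mihailova [10],
$$M=\{(u,v):u=v\text{ in }H\}.\tag{1}$$
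One inclusion is clear. The other holds because $M$ contains every $(u,u)$, and hence every $(1,u\rho_ju^{-1})$.

In the plane of the variable $y$, set
$$\Pi_1=\{(-3,i/r):1\le i\le r\},\qquad S_1=\big((-4,-\tfrac12)\times(-4,4)\big)\setminus\Pi_1,\qquad z_1=(-1,0).$$
Let $\Pi_2,S_2,z_2$ be their images under $y\mapsto-y$. We identify each $\pi_1(S_i,z_i)=\pi_1(\mathbb R^2\setminus\Pi_i,z_i)$ with $F$ by means of fixed polygonal loops. All piecewise affine data in the construction are rational.

In the plane of the variable $x$, let $X=[0,2k+5]\times[0,3]$. Let $\Sigma^+$ be $X$ with the holes $(2j-1,2j)\times(1,2)$, $1\le j\le k$, removed. Put
$$D_0=[2k+1,2k+2]\times[1,2],\qquad D_1=[2k+3,2k+4]\times[1,2],$$
$$\Sigma=\Sigma^+\setminus\operatorname{int}(D_0\cup D_1).$$
Define a continuous piecewise affine map $g=(g_1,g_2):\Sigma^+\to S_1\times S_2$ as follows.

(i) On $[2j-1,2j]\times[0,1]$, $1\le j\le k$, it depends only on $x_1$ and runs through a fixed loop representing $\mu_j$.

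(ii) On the *corridor* $[2k+2,2k+3]\times[0,3]$ we have $g_1=z_1$, while $g_2$ depends only on $x_1$ and runs through a polygonal loop representing $w$. This loop is taken in general position, so that no point lies on three of its edges.

(iii) Elsewhere $g=(z_1,z_2)$.

In particular $g=(z_1,z_2)$ on $D_0\cup D_1$. The standard loops around the holes, based in $D_0$, are sent to $\mu_j^{\pm1}$. The path $c_0(s)=(2k+2+s,1)$, $0\le s\le 1$, is sent to $(1,w)$. Hence the classes of $g\circ c$, for paths $c$ in $\Sigma^+$ from $D_0$ to $D_1$, form the coset $M\cdot(1,w)$. By (1),
$$w=1\text{ in }H\iff g\circ c\text{ is null-homotopic for some such path }c.\tag{2}$$

The points to be avoided over $x\in\Sigma$ are
$$E(x)=\Pi_1\cup\Pi_2\cup\{g_1(x),g_2(x)\}.$$
To prescribe boundary values, put $T=[-2,2]^2$, $o=(0,2)$ and $N=6k+7$. Let $\ell:[0,1]\to\partial T$ start at $o$ and go $N$ times around $\partial T$ at constant speed. Define $f_0:\partial\Sigma\to\partial T$ by
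$$f_0(2k+2,1+\theta)=f_0(2k+3,1+\theta)=\ell(\theta)\qquad(0\le\theta\le1)$$
and by $f_0=o$ elsewhere. Then
$$\operatorname{dist}(f_0(x),E(x))\ge\tfrac12\qquad(x\in\partial\Sigma).\tag{3}$$
When $\partial\Sigma$ has its boundary orientation, $f_0$ turns in opposite directions on $\partial D_0$ and on $\partial D_1$.

We need two standard facts about pushing points and discs (see [15, Section 4.2]).

(P1) Let $S\subseteq\mathbb R^2$ be bounded, open and connected, let $\pi:\tilde S\to S$ be its universal covering, and let $\pi(\tilde z)=z$. There are homeomorphisms $h_\tau$ of $\mathbb R^2$, depending continuously on $\tau\in\tilde S$ and equal to the identity outside $S$, such that $h_\tau(z)=\pi(\tau)$ and $h_{\tilde z}=\mathrm{id}$.

Indeed, evaluation at $z$ makes the group of homeomorphisms fixing $\mathbb R^2\setminus S$ pointwise a locally trivial bundle over $S$. Its pullback to the contractible space $\tilde S$ is trivial.

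(P2) Let $D$ be a closed square in the interior of a planar surface, and let a loop based at a point of $D$ be given. There is an isotopy $(\varphi_t)$ of the surface, fixed on its boundary, such that $\varphi_0=\mathrm{id}$, $\varphi_1|_D=\mathrm{id}$, and the track of the base point is homotopic to the given loop.

**Lemma 3.** *If $w=1$ in $H$, then $f_0$ has a continuous extension $f:\Sigma\to[-4,4]^2$ with $f(x)\notin E(x)$ for all $x$.*

**Proof.** By (2), there is a loop $\gamma$ based at $c_0(1)$ such that $g$ sends the path $c_0\gamma$ to a null-homotopic loop. We may assume that $\gamma$ avoids $D_0$. Apply (P2) to $D_1$ and $\gamma$ in the surface $\Sigma^+\setminus\operatorname{int}D_0$, and put
$$\beta(s,\theta)=\varphi_1(2k+2+s,1+\theta),\qquad(s,\theta)\in[0,1]^2.$$
The homeomorphism $\varphi_1$ preserves $\Sigma$ and fixes $\partial\Sigma$ pointwise. So $\beta$ is an embedded band in $\Sigma$ that meets $\partial\Sigma$ only at its ends $s=0,1$. Its frontier in $\Sigma$ consists of the sides $\theta=0,1$. The path $\beta(\cdot,0)$ is homotopic to $c_0\gamma$ in $\Sigma^+$.

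Let $h^i_\tau$ be given by (P1) for $(S_i,z_i)$. Lift $g_i\circ\beta$ to $\tau_i:[0,1]^2\to\tilde S_i$ with $\tau_i(0,\theta)=\tilde z_i$. By the choice of $\gamma$, also $\tau_i(1,\theta)=\tilde z_i$. Define
$$f(\beta(s,\theta))=h^1_{\tau_1(s,\theta)}\circ h^2_{\tau_2(s,\theta)}\,(\ell(\theta)),$$
and let $f=o$ off the band.

All these homeomorphisms fix $o$ and preserve $[-4,4]^2$, and they are the identity when $s=0,1$. Hence $f$ is a continuous extension of $f_0$ with values in $[-4,4]^2$. The displayed composition sends $\Pi_1\cup\Pi_2\cup\{z_1,z_2\}$, which $\ell$ avoids, onto $E(\beta(s,\theta))$. Since also $o\notin E(x)$ for all $x$, the proof is complete. □

For the converse we must exclude the possibility that $f$ deals with $g_1$ and $g_2$ along different paths. This is the purpose of the large number $N$.

**Lemma 4.** *If $f_0$ has a continuous extension $f:\Sigma\to\mathbb R^2$ with $f(x)\notin E(x)$ for all $x$, then $w=1$ in $H$.*

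**Proof.** By compactness and approximation, we may assume that $f$ is affine on the simplices of a triangulation. Choose $\delta\in(0,\frac12)$ such that the line $\Lambda=\{y_1=\delta\}$ contains the image of no vertex. Then $f^{-1}(\Lambda)$ is a properly embedded compact one-dimensional manifold. It has $2N$ boundary points on each of $\partial D_0$ and $\partial D_1$, and no others. It therefore consists of $2N$ disjoint *arcs* and possibly some closed curves, which we ignore.

The endpoints of the arcs divide each of $\partial D_0$ and $\partial D_1$ into $2N$ *segments*. These are alternately *left* and *right*, according to the side of $\Lambda$ into which $f$ maps them. Set $\epsilon(\sigma)=1$ for segments of $\partial D_0$, and $\epsilon(\sigma)=-1$ for segments of $\partial D_1$.

Cut $\Sigma$ along the arcs. For each resulting piece $R$, let $c(R)\ge1$ be the number of segments in its boundary. This is also the number of its sides that come from arcs. We regard $f$ and $g$ as maps on each piece.

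*Step 1. An identity for discs.* Let $R$ be a piece that is a disc. Identify the universal cover of $\mathbb R^2\setminus\Pi_1$ with $\mathbb R^2$, and lift $f|_R$ to $\tilde f$. The set
$$V=T\cup\{y_1\ge\delta\}$$
is star-shaped, misses $\Pi_1$ and contains $f(\partial R)$. Hence $\tilde f(\partial R)$ lies in a single sheet $\tilde V$ over $V$. Let $\tilde z$ be the point of $\tilde V$ over $z_1$. We claim that every lift $\tilde g$ of $g_1|_R$ satisfies
$$\sum_{\substack{\sigma\text{ a left segment of }R\\ \tilde g(\sigma)=\tilde z}}\epsilon(\sigma)=0.\tag{4}$$
Here $\tilde g$ is constant on each segment, because $g_1=z_1$ there.

The function $\tilde f-\tilde g$ does not vanish on $R$, so its winding number along $\partial R$ is zero. On each left segment, replace $\tilde f$ by the lift to $\tilde V$ of the chord $T\cap\Lambda$, keeping the endpoints. The new loop $f^*$ lies in the part of $\tilde V$ over $\{y_1\ge\delta\}$. This part is contractible and disjoint from $\tilde g(R)$, so $f^*-\tilde g$ also has winding number zero.

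Let $\tilde T_-$ be the lift to $\tilde V$ of $T\cap\{y_1\le\delta\}$. Up to a common sign, a left segment $\sigma$ contributes to the difference of the two winding numbers $\epsilon(\sigma)$ times the winding number of $\partial\tilde T_-$ around $\tilde g(\sigma)$. The disc $\tilde T_-$ has $\tilde z$ in its interior and contains no other point over $z_1$. This proves (4). The same argument applies to right segments, with $\Pi_2$ and $g_2$.

Given a left segment of $R$, we can choose $\tilde g$ to equal $\tilde z$ on it, and similarly for a right segment. Thus (4) has two consequences.

(a) No disc has $c(R)=1$.

(b) Suppose that $R$ is a *rectangle*, that is, a disc with $c(R)=2$. If one of its segments is a left segment of $\partial D_0$, then the other is a left segment of $\partial D_1$, and $\tilde g$ takes the same value on both. So each arc $a$ bounding $R$ joins $\partial D_0$ to $\partial D_1$, and $g_1\circ a$ is null-homotopic. For a right segment of $\partial D_0$, the same holds with $g_2\circ a$.

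*Step 2. Counting the pieces.* We have $\chi(\Sigma)=-(k+1)$ and $\sum_Rc(R)=4N$. Each of the $2N$ cuts raises the Euler characteristic by one. Hence
$$\sum_R\Big(\frac{c(R)}2-\chi(R)\Big)=k+1.$$
Rectangles contribute zero. By (a), any other piece is a disc with $c(R)\ge3$ or has $\chi(R)\le0$, so it contributes at least $c(R)/6$. Thus at most $6(k+1)<N$ segments belong to pieces that are not rectangles.

Group the segments of $\partial D_0$ into $N$ disjoint pairs of neighbors. In some pair both segments belong to rectangles. One of them is left and the other is right. Let $a$ be the arc issuing from their common endpoint. By (b), it joins $\partial D_0$ to $\partial D_1$, and both $g_1\circ a$ and $g_2\circ a$ are null-homotopic. The conclusion follows from (2). □

We can now prove the main result.

**Theorem 5.** *There is an integer $\kappa$ such that, whenever $m,n\ge2$, no algorithm decides the KKM property for the maps $W:[0,1]^n\rightrightarrows[0,1]^m$ satisfying the following conditions:*

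(i) *$W$ is polyhedral, and hence upper semicontinuous;*

(ii) *each $W(y)$ is nonempty and has at most $\kappa$ points.*

**Proof.** First let $m=n=2$. Take $X$ as above and $Y=[-5,5]^2$. The set
$$C=\{(x,y):x\in\Sigma,\ y\in E(x)\}\ \cup\ \{(x,y):x\in\partial\Sigma,\ |y-f_0(x)|=\tfrac14\}$$
is a finite union of convex polygons of dimension at most two. The graph of $g_2$ over the corridor supplies one polygon for each edge of the loop representing $w$. The other polygons do not depend on $w$. Let $\kappa_0$ be their number.

Choose a rational $2\times2$ matrix $A$ with $|Ax|\le\frac12$ on $X$ such that, for $L(x,y)=y+Ax$,

(a) $L$ is injective on each polygon;

(b) no point lies in the $L$-images of three of the polygons that depend on $w$.

For (a) it suffices that the graph of $-A$ meet each of finitely many subspaces of $\mathbb R^4$, of dimension at most two, only at the origin. This holds outside a proper algebraic set of matrices. Condition (b) holds for $A=0$, and by compactness for all small $A$. A suitable matrix therefore exists, and it can be found by enumeration.

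Fix a finite set $\Xi$ of rational points of $\partial\Sigma$ that meets every component of $\partial\Sigma$, and on which $f_0$ takes both values $(0,2)$ and $(0,-2)$. Define
$$W(y)=\{x:(x,y-Ax)\in C\}\ \cup\ \{\xi\in\Xi:|y-A\xi-f_0(\xi)|\ge\tfrac14\}.$$
This polyhedral map is computable from $w$. The second set is never empty, and the first has at most $\kappa_0+2$ points. Thus (ii) holds with $\kappa=\kappa_0+2+\#\Xi$, which is independent of $w$.

Suppose that $w=1$ in $H$, and let $f$ be given by Lemma 3. By Tietze's theorem, $x\mapsto f(x)+Ax$ extends to a continuous map $X\to Y$. Since all values of $W$ lie in $\Sigma$, this is an escape function.

Conversely, let $\hat f$ be an escape function, and put $f(x)=\hat f(x)-Ax$ on $\Sigma$. Then $f(x)\notin E(x)$. On $\partial\Sigma$ the function $|f-f_0|$ never equals $\frac14$, and on $\Xi$ it is smaller than $\frac14$. Hence $|f-f_0|<\frac14$ on all of $\partial\Sigma$.

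Extend $f_0$ continuously to $\Sigma$. The points $x$ for which $[f(x),f_0(x)]$ misses $E(x)$ form an open set, and by (3) this set contains $\partial\Sigma$. Choose a continuous $\lambda:\Sigma\to[0,1]$ that vanishes outside this set and equals $1$ on $\partial\Sigma$. Lemma 4, applied to $(1-\lambda)f+\lambda f_0$, gives $w=1$ in $H$.

By Proposition 2, $W$ has the KKM property if and only if $w\ne1$ in $H$. This settles the case $m=n=2$. In higher dimensions put $W'(y,y')=W(y)\times\{0\}$. This map has an escape function if and only if $W$ does. □

## 4. The one-dimensional cases

When one of the two spaces is an interval, standard selection arguments (compare [16]) give a geometric criterion. Openness is understood relative to $X\times Y$.

**Proposition 6.** *Assume that $\min\{m,n\}=1$ and that $W$ is closed. Then $W$ fails to have the KKM property if and only if there is a map $K:X\rightrightarrows Y$ such that*

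(i) *$K$ has open graph and nonempty connected values;*

(ii) *$K(x)\cap W^{-1}(x)=\emptyset$ for all $x\in X$.*

**Proof.** If $f$ is an escape function, take $K(x)=Y\cap B(f(x),\varepsilon)$ with $\varepsilon$ small. Conversely, it suffices to find a continuous selection of $K$.

If $n=1$, the values of $K$ are convex. Take a partition of unity $(\lambda_j)$ subordinate to a finite cover of $X$ by fibers $K^{-1}(y_j)$. Then $\sum_j\lambda_jy_j$ is a selection.

If $m=1$, subdivide $X$ by points $x_0<\dots<x_p$ so that, for suitable $y_j$, one has $y_j\in K(x)$ on $[x_{j-1},x_j]$. For $0<j<p$, join $y_j$ to $y_{j+1}$ by a path in the open connected set $K(x_j)$. This path lies in $K(x)$ for all $x$ near $x_j$. Running through it on a short interval around $x_j$ joins the constant selections. □

**Theorem 7.** *If $\min\{m,n\}=1$, the KKM property is decidable for closed semialgebraic maps $W:Y\rightrightarrows X$.*

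**Proof.** Let $O=\{(x,y)\in X\times Y:x\notin W(y)\}$, and write $O_x$ for its section at $x$. By Hardt's theorem [17], $X$ has a finite partition into connected semialgebraic sets $X_j$ over each of which the projection of $O$ is semialgebraically trivial. The theorem holds over the real algebraic numbers [13], and the correctness of a proposed partition and trivialization is decidable. So one can be found by enumeration.

Each component of $O\cap(X_j\times Y)$ meets every section over $X_j$ in exactly one component. Choose one component for each $j$, in all of the finitely many possible ways, and test whether the union is open. If some union is open, Proposition 6 shows that $W$ lacks the KKM property.

Conversely, let $f$ be an escape function. For each $j$, choose the component containing the graph of $f|_{X_j}$. The union is the graph of the map $K$ for which $K(x)$ is the component of $O_x$ containing $f(x)$. Given $y\in K(x)$, take a connected relatively open set $V\subseteq Y$ containing $y$ and $f(x)$, with $\operatorname{cl}V\subseteq O_x$. For $x'$ near $x$ we have $V\subseteq O_{x'}$ and $f(x')\in V$, so $V\subseteq K(x')$. The union is therefore open. □

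Proposition 2 and Theorems 5 and 7 give the following classification. For (iii), note that escape functions are the continuous selections of $x\mapsto Y\setminus W^{-1}(x)$, and that this map has nonempty values in the construction of Theorem 5.

**Corollary 8.** *Fix $m,n\ge1$. Each of the following questions is decidable if and only if $\min\{m,n\}=1$:*

(i) *whether a polyhedral map $W:Y\rightrightarrows X$ has the KKM property;*

(ii) *whether, for a polyhedral $W$, problem* (VI) *is solvable for every admissible triple;*

(iii) *whether a map $X\rightrightarrows Y$ with nonempty values, whose graph is the complement of a finite union of rational polytopes, has a continuous selection.*

**Corollary 9.** *Consider any algorithm that takes polyhedral maps $[0,1]^2\rightrightarrows[0,1]^2$ as input and accepts only maps with the KKM property. It need not halt on the inputs it does not accept. Then some polyhedral map with nonempty finite values has the KKM property and is not accepted.*

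**Proof.** Otherwise, running the algorithm in parallel with the enumeration in Remark 1 would decide the problem of Theorem 5. □

## 5. The second KKM condition

The condition $W$-KKM(b) imposes no continuity on the chosen points, and it needs a different argument. Write $G(y)=X\setminus\Gamma(y)$ and call it the *gap* of $y$. Points $x_y\in W(y)$, $y\in D$, satisfy Definition 1(b) exactly when
$$\operatorname{co}\{x_y:y\in I\}\cap\bigcap_{y\in I}G(y)=\emptyset\qquad\text{for all nonempty }I\subseteq D.\tag{5}$$

**Proposition 10.** *Assume that $m=1$, that $\Gamma$ and $W$ are semialgebraic, and that $\Gamma$ has closed values. Let $J_1,\dots,J_p$ be the components of $\bigcup_yG(y)$. Then $\Gamma$ is $W$-KKM(b) if and only if there is $s\in\{-1,1\}^p$ such that every $y\in Y$ admits $x\in W(y)$ with*
$$s_i(x-t)>0\qquad\text{for all }i\text{ and all }t\in G(y)\cap J_i.\tag{6}$$
*In particular, the condition is decidable for such data.*

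**Proof.** Points chosen as in (6) satisfy (5), because all $x_y$ with $t\in G(y)$ lie strictly on the same side of $t$.

Conversely, let $\Gamma$ be $W$-KKM(b), and suppose that each sign vector $s$ fails at some point $y_s$. Mark a point in each of the finitely many intervals that make up the gaps $G(y_s)$. In each $J_i$ the marked points, if there are any, span a compact interval, which is covered by finitely many gaps. Let $D$ consist of the points indexing these gaps together with all the $y_s$. Choose $x_y$, $y\in D$, satisfying (5).

For $t\in G(y)$ with $y\in D$, the sign of $x_y-t$ is nonzero and independent of $y$, by (5) for sets with one or two elements. It is locally constant in $t$. Hence it takes a single value $s_i^*$ on $J_i\cap\bigcup_sG(y_s)$. Put $s_i^*=1$ if this set is empty. Then (6) holds for $s^*$ at $y_{s^*}$, a contradiction.

The criterion is a first-order statement, so it is decidable. □

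**Theorem 11.** *If $m,n\ge2$, no algorithm decides whether $\Gamma$ is $W$-KKM(b) for the pairs $\Gamma,W:[0,1]^n\rightrightarrows[0,1]^m$ satisfying the following conditions:*

(i) *$\Gamma$ and $W$ are polyhedral;*

(ii) *each $W(y)$ is nonempty and has at most four points.*

**Proof.** It suffices to treat $m=n=2$, since we may then use $W(y)\times\{0\}$ and $\Gamma(y)\times[0,1]^{m-2}$ and ignore the additional coordinates of $Y$.

A two-counter machine has finitely many states and transitions. A transition $e:q\to q'$ adds a vector $d_e\in\{0,\pm(1,0),\pm(0,1)\}$ to the counter vector $z\in\mathbb N^2$. It may require $z_i=0$ or $z_i\ge1$, and it requires the latter if it decreases $z_i$. By inserting states, we may assume that $q\ne q'$. It is undecidable whether a given machine reaches its halting state $q_h\ne q_0$ from the configuration $(q_0,0)$ [18].

*The points.* Take a convex polygon with rational vertices in the interior of $X$. Its vertex set $\mathcal V$ is to consist of a point $b$ and, for each state $q$, three consecutive vertices $c_q^1,a_q,c_q^2$.

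Choose pairwise disjoint open rational squares $A_q^i\subseteq\operatorname{co}\{b,a_q,c_q^i\}$, $i=1,2$, close to the midpoints of the edges $[a_q,c_q^i]$. If they are close enough, then for every $\mathcal V'\subseteq\mathcal V$,
$$\operatorname{co}\mathcal V'\cap A_q^i\ne\emptyset\ \Longrightarrow\ a_q,c_q^i\in\mathcal V'.\tag{7}$$

In the interior of $Y$, take disjoint closed rational squares $Y_0,Y_h,Y_b$, and one further square $Y_e$ for each transition $e:q\to q'$. Attach to them the sets
$$\{a_{q_0}\},\qquad\{c_{q_h}^1\},\qquad\{b\},\qquad\{c_q^1,c_q^2,a_{q'}\},$$
respectively. Let $W(y)$ be the attached set in the interior of a square, the attached set together with $b$ on its boundary, and $\{b\}$ elsewhere. Then $W$ is polyhedral and satisfies (ii).

*The gaps.* Identify each $A_q^i$ and each $\operatorname{int}Y_e$ affinely with $(0,16)^2$. Give the point $(2^{-u_1},2^{-u_2})$ the coordinate $u\in(-4,\infty)^2$, and write $\mathbf 1=(1,1)$.

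Let $\Omega_e\subseteq\operatorname{int}Y_e$ be given by $u_1,u_2>-1$, together with $u_i<1$ if $e$ requires $z_i=0$, or $u_i>9$ if $e$ requires $z_i\ge1$. When $z\in\mathbb N^2$ and $|u-10z|<1$, we have $u\in\Omega_e$ exactly when $z$ meets the requirement of $e$.

For $e:q\to q'$, the gap of $u\in\Omega_e$ consists of

- the *first input* $B(u-2\cdot\mathbf 1,1)$ in $A_q^1$;
- the *second input* $B(u+2\cdot\mathbf 1,1)$ in $A_q^2$;
- the *output* $B(u+10d_e,1)$, taken in both $A_{q'}^1$ and $A_{q'}^2$.

On $\operatorname{int}Y_0$ the gap is $B(0,2)$, taken in both $A_{q_0}^1$ and $A_{q_0}^2$. On $\operatorname{int}Y_h$ it is $A_{q_h}^1$, and on $\operatorname{int}Y_b$ it is the union of all the $A_q^i$. All other gaps are empty.

In the original coordinates, the graph of $G$ is a finite union of sets given by strict linear inequalities with rational coefficients. Hence $\Gamma(y)=X\setminus G(y)$ is polyhedral. We show that $\Gamma$ is $W$-KKM(b) if and only if the machine does not halt.

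*Suppose that the machine does not halt.* Let $Z_q$ be the union of the boxes $B(10z,2)$ over all reachable configurations $(q,z)$. Thus $Z_{q_h}=\emptyset$.

At $u\in\Omega_e$, where $e:q\to q'$, choose $c_q^1$ if the first input misses $Z_q$. Otherwise choose $c_q^2$ if the second input misses $Z_q$, and otherwise choose $a_{q'}$. At all other points choose any element of $W(y)$.

If $a_{q'}$ is chosen at $u$, there are reachable configurations $(q,z)$ and $(q,z')$ with
$$|u-2\cdot\mathbf 1-10z|<3,\qquad|u+2\cdot\mathbf 1-10z'|<3.$$
These inequalities force $z=z'$ and $|u-10z|<1$. Hence $(q',z+d_e)$ is reachable, and the output lies in $Z_{q'}$.

Suppose that (5) fails for a finite set $I$ at a point of $A_q^i$ with coordinate $v$. By (7), both $a_q$ and $c_q^i$ are chosen at points of $I$, and the gaps of these points contain $v$. The occurrence of $a_q$ gives $v\in Z_q$, while that of $c_q^i$ gives $v\notin Z_q$. This contradiction shows that $\Gamma$ is $W$-KKM(b).

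*Suppose that the machine halts.* Let it pass through the configurations $(q_j,z^j)$, $0\le j\le p$, by the transitions $e_1,\dots,e_p$. Put $\eta=1/(p+1)$. Let $D$ consist of one interior point of each of $Y_0,Y_h,Y_b$, and of the points
$$y_{j,l}=10z^{j-1}+l\eta\mathbf 1\in\Omega_{e_j}\qquad(1\le j\le p,\ l\in\mathbb Z,\ |l|\le p-j).$$
Assume that some choice on $D$ satisfies (5). Because of the point in $Y_b$, two points whose gaps meet in $A_q^i$ cannot receive $a_q$ and $c_q^i$.

We prove by induction that $y_{j,l}$ receives $a_{q_j}$. For $j=1$, both inputs meet the gap of the point in $Y_0$, which receives $a_{q_0}$. For $j>1$, the first input meets the output of $y_{j-1,l-1}$ and the second meets that of $y_{j-1,l+1}$, since in each case the centers are at distance $2-\eta$. In both cases $c_{q_{j-1}}^1$ and $c_{q_{j-1}}^2$ are excluded, which leaves $a_{q_j}$.

Thus $y_{p,0}$ receives $a_{q_h}$. Its output meets the gap of the point in $Y_h$, which receives $c_{q_h}^1$. This is a contradiction, so $\Gamma$ is not $W$-KKM(b). □

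We have not settled the decidability of $W$-KKM(b) when $n=1$ and $m\ge2$, nor the least possible value of $\kappa$ in Theorem 5.
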